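# Computational Gains from Structural Balance in Signed Block Models with Random Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balanced stochastic block model of Chen, Tang and Zhu places $K$ communities in two opposing meta-groups. We show that this structure can lower the average degree needed for efficient community detection by a power of $K$. We consider $n$ nodes, equally likely communities, and i.i.d. block parameters from a fixed nondegenerate law that keeps both edge signs possible. The smaller meta-group has $L$ communities, with $\log^3n\le L\le K/2$ and $K\le n/\log^3n$. For known block parameters, we give a polynomial-time exact recovery algorithm and a lower bound for low-degree polynomials. They match, up to logarithmic factors, at average degree
$$\min\{\sqrt n,\ \max\{\sqrt{KL},\,K/L\}\}.$$
With connectivity alone, or with an even split, low-degree polynomials need average degree about $\min\{\sqrt n,K\}$. With $L=K^{1/3}$, about $K^{2/3}$ suffices. For unknown parameters the threshold is the same if $K^3L\le n^{1-\delta}$ for a fixed $\delta>0$, or if $L\ge\sqrt K$. If $K\ge\sqrt n$, it has $K/\sqrt L$ in place of $K/L$. In the remaining range we show only that it lies between these two values.

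## 1 Introduction

Community detection asks for a partition of a network into groups of nodes that connect in similar ways. Its standard model is the stochastic block model (SBM) of Holland et al. (1983). In a *signed* network each edge is also marked as friendly or hostile, and structural balance theory (Harary 1953) predicts that the signs tend to follow a division into two camps. Tang and Zhu (2025) gave a probabilistic version of this principle. Chen et al. (2026) built it into the *balanced stochastic block model* (BSBM), in which each community belongs to one of two *meta-groups*. They proposed a profile-pseudo likelihood estimator and studied its consistency for a fixed number $K$ of communities.

Their motivating question is how balance can be used to find communities. For fixed $K$ there is little room for an asymptotic gain, since algorithms that ignore balance already reach the exact recovery threshold of SBMs with labeled edges (Yun and Proutiere 2016). For large $K$ the prospects seem worse, because the meta-group of a node carries at most one of the $\log_2K$ bits in its label.

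For large $K$, however, the main obstacle appears to be computation. In the planted partition model, efficient algorithms are believed to need a much larger degree than exhaustive search (Decelle et al. 2011). Lower bounds for low-degree polynomials support this belief (Luo and Gao 2024; Chin et al. 2025; Carpentier et al. 2025). A hierarchy with many levels is known to help recursive algorithms (Li et al. 2022), but the BSBM has only a single binary split above its communities.

The closest earlier work is Even et al. (2025). For Gaussian biclustering, they show that column structure helps low-degree methods to cluster the rows only when the columns can themselves be clustered. Applied formally to the edges between the two meta-groups, their rates suggest our terms $\sqrt{KL}$ and $K/\sqrt L$. Those bounds concern one rectangular Gaussian matrix with unknown means. Here the observations are sparse, the parameters may be known, and almost all edges may lie outside that rectangle.

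We study the BSBM with i.i.d. block parameters and $L$ communities in the smaller meta-group, under the assumptions of Section 2. All thresholds are up to logarithmic factors. There are three contributions.

1. **An algorithm.** Signs locate the smaller meta-group. Its communities are few enough to be recovered at low degree, and they then serve as landmarks for all other nodes. For $L=K^{1/3}$, this recovers every community at average degree $K^{2/3}$, provided the parameters are known or $K\le n^{3/10-\delta}$.
2. **Matching low-degree lower bounds.** We determine the threshold for all admissible $K$ and $L$ when the parameters are known, and in three regimes when they are not. It need not be monotone in $L$, and an even split gives no polynomial gain.
3. **A polynomial gain from combining signs and connectivity.** There are models in which the signs carry only the meta-groups and connectivity alone is low-degree hard, yet the two together give exact recovery in polynomial time.

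Section 2 specifies the model and Section 3 describes the algorithm. Section 4 states the thresholds, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Balanced Stochastic Block Model with Random Parameters

Let $z_1,\dots,z_n$ be independent and uniform on $[K]$. The meta-groups are $G_-=\{1,\dots,L\}$ and $G_+=[K]\setminus G_-$, called the *minority* and the *majority*. Put $\nu(\ell)=\pm1$ for $\ell\in G_\pm$, and $\nu_i=\nu(z_i)$. Given the labels and parameters, the entries $A_{ij}=A_{ji}\in\{0,\pm1\}$ with $i<j$ are independent, $A_{ii}=0$, and
$$\Pr(|A_{ij}|=1)=P_{z_iz_j},\qquad \Pr(A_{ij}=1\mid |A_{ij}|=1)=Q_{z_iz_j},$$
where
$$P_{\ell\ell'}=p\,w_{\ell\ell'},\qquad Q_{\ell\ell'}=\frac{1+\eta_{\ell\ell'}\nu(\ell)\nu(\ell')}2,\qquad p=\frac dn\le\frac12 .$$
The average degree is of order $d$. We make two assumptions throughout.

**Assumption 1.** The matrices $w,\eta$ are symmetric. The pairs $(w_{\ell\ell'},\eta_{\ell\ell'})$, $\ell\le\ell'$, are independent of $z$ and i.i.d. from a fixed law $F$ on $[c_0,1]\times[0,1-c_0]$, where $c_0>0$. The law $F$ is not a point mass, and $\mathbb E\eta>0$.

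**Assumption 2.** $\log^3n\le L\le K/2$ and $K\le n/\log^3n$.

Chen et al. (2026) also draw $\eta$ with independent entries in their simulations, and one of their experiments varies $L$. Assumption 1 allows constant $w$, in which case connectivity carries no signal. It also allows constant $\eta$, in which case the signs carry only the meta-groups.

Write $s=n/K$ and $K_+=K-L$. For $\tau=\pm1$, let $a^\tau=w(1+\tau\eta)/2$ entrywise, and $\theta^\tau=a^\tau-\mathbb Ea^\tau$. Then $\nu_i\nu_jA_{ij}=\tau$ with conditional probability $pa^\tau_{z_iz_j}$. For at least one sign $\tau_0$, the entries of $\theta:=\theta^{\tau_0}$ have variance $\sigma^2>0$. Set
$$Y_{ij}=1\{\nu_i\nu_jA_{ij}=\tau_0\}-p\,\mathbb Ea^{\tau_0}. \tag{1}$$
Given the labels and parameters, $Y_{ij}$ has mean $p\theta_{z_iz_j}$, variance at most $p$, and second moment at most $2p$.

The following benchmark is a consequence of known results on least squares. It shows that, for $K\le\sqrt n$, the polynomial thresholds below have no statistical counterpart.

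**Proposition 1.** *If $K\le\sqrt n$ and $d\ge\log^2n$, an exhaustive search that does not use $P,Q$ classifies all but $o(n)$ nodes correctly, up to a permutation of labels, with probability $1-o(1)$.*

## 3 Estimation through the Smaller Meta-Group

The algorithm is given $n,K,L,d$ and $F$. Only Step 3c uses $P$ and $Q$. Let $T=\lceil\log n\rceil$. To *vote* on a pairwise test is to repeat it on $T$ disjoint pieces of data, and to join two nodes if most repetitions do so. The *robust mean* of random matrices is the estimator of Minsker (2018), recalled in Lemma 1.

**Step 1: meta-groups.** Maximize $\langle A,X\rangle$ over positive semidefinite $X$ with unit diagonal, as in Abbe et al. (2014). Split the nodes by the signs in the first row. Call the smaller class $N_-$ and the larger $N_+$, and form $Y$ as in (1).

If $d\ge\sqrt n\log^3n$, join $i$ and $j$ when $\sum_{k\ne i,j}Y_{ik}Y_{jk}\ge\sigma^2np^2/2$, and stop.

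**Step 2: minority communities.** For $k\in N_+$, let $R_k$ be the outer product of $(Y_{ik})_{i\in N_-}$ with itself, with its diagonal set to zero. Take the robust mean of $R_k$ over half of $N_+$, and let $\Pi$ project on its top $2L$ eigenvectors. Split the other half evenly into $T$ groups, with ordinary averages $\bar R_t$. Vote on the test that joins $i,j$ when
$$\|\Pi\bar R_t(\mathbf e_i-\mathbf e_j)\|\le\sigma^2p^2\sqrt s/2 .$$
This combines diagonal deletion (Florescu and Perkins 2016) with projection of fresh data (Vu 2018).

**Step 3: majority communities.** In each minority community $\ell$, choose disjoint subsets $I_{\ell,1},\dots,I_{\ell,V}$ of size $b=\lfloor s/(2V)\rfloor$. The $t$-th *view* of $k\in N_+$ is the vector $y_k^t\in\mathbb R^L$ with coordinates
$$y^t_{k,\ell}=\frac1{bp\sigma\sqrt L}\sum_{i\in I_{\ell,t}}Y_{ik}.$$
Given the labels and parameters, all views are independent, and
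$$\mathbb Ey_k^t=u_{z_k},\qquad u_c=\frac{(\theta_{\ell c})_{\ell\in G_-}}{\sigma\sqrt L},\qquad \operatorname{Cov}(y_k^t)\preceq\varepsilon I,\qquad \varepsilon=\frac{4VK}{\sigma^2dL}. \tag{2}$$
One of three rules finishes the recovery.

*Step 3a: inner products.* Take $V=T$. Vote on the test that joins $k,k'$ when $\langle y_k^t,y_{k'}^t\rangle\ge1/2$.

*Step 3b: tensor products.* This adapts the iterated projections of Liu and Li (2022). Let $r=\lceil\log n/\log\log n\rceil$, $V=r(r+1)+rT$ and $W_0=1$. For $j=1,\dots,r$, do the following.

- From $2j$ fresh views of each $k\in N_+$, form $\zeta_k=(W_{j-1}\otimes I)(y_k^1\otimes\cdots\otimes y_k^j)$ and an independent copy $\zeta_k'$.
- Take the robust mean of $(\zeta_k\zeta_k'^\top+\zeta_k'\zeta_k^\top)/2$. Let the rows of $O_j$ be its top $K$ eigenvectors, or all of them if there are fewer.
- Set $W_j=O_j(W_{j-1}\otimes I)$.

Then vote, with $r$ fresh views per repetition, on the test that joins $k,k'$ when
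$$\Big\|W_r\bigotimes_{t=1}^r(y_k^t-y_{k'}^t)\Big\|<4^{-r}.$$
Each $W_j$ is applied only to product vectors, one factor at a time, so the running time is polynomial.

*Step 3c: known parameters.* For each label $\ell\in G_-$ and each recovered minority cluster $B$, compute
$$\beta_\ell=\frac{\sum_{c\in G_+}\theta_{\ell c}}{\sigma\sqrt{K_+}},\qquad \hat\beta_B=\frac{\sqrt{K_+}}{\sigma p|B||N_+|}\sum_{i\in B,\,k\in N_+}Y_{ik}.$$
Match the $J=\lceil\log^2n\rceil$ largest values of the two lists in order, and call these clusters *seeds*. For each other cluster, average $Y_{ij}/p$ between it and each seed. Give it the non-seed label whose $J$ corresponding entries of $\theta$ are nearest. This follows the canonical labeling idea of Babai et al. (1980). Finally take $V=1$, and give $k\in N_+$ the label $c\in G_+$ that maximizes $\langle y_k^1,u_c\rangle$.

## 4 Strong Consistency and Computational Thresholds

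Define
$$d_0=\min\{\sqrt n,\sqrt{KL}\},$$
$$d_1=\min\{\sqrt n,\max\{\sqrt{KL},K/L\}\},\qquad d_2=\min\{\sqrt n,\max\{\sqrt{KL},K/\sqrt L\}\}.$$
Recovery is understood up to a permutation of labels.

**Theorem 1.** *Under Assumptions 1 and 2, the procedure of Section 3, with a suitable rule in Step 3, runs in polynomial time. With probability $1-o(1)$ it exactly recovers:*

*(a) the meta-groups and the minority communities, if $d\ge d_0\log^3n$;*

*(b) all communities, if $d\ge d_2\log^3n$;*

*(c) all communities, if $d\ge d_1\log^3n$ and $K^3L\le n^{1-\delta}$ for a fixed $\delta>0$;*

*(d) all communities, if $d\ge d_1\log^{12}n$ and $P,Q$ are given.*

The two terms in $d_1$ pull in opposite directions. A smaller minority is easier to cluster, which gives $\sqrt{KL}$. But a majority node has only about $dL/K$ edges into the minority, which gives $K/L$.

For the converse we use the low-degree framework of Schramm and Wein (2022). Fix $G\in\{G_-,G_+\}$, condition on $z_1,z_2\in G$, and let $x=1\{z_1=z_2\}$. Given side information $\mathcal I$, consider polynomials $f$ of degree at most $D$ in the indicators $1\{A_{ij}=\pm1\}$. Their coefficients may be arbitrary functions of $\mathcal I$. We say that *degree $D$ fails on $G$ given $\mathcal I$* if
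$$\inf_f\mathbb E(f-x)^2\ge\operatorname{Var}(x)-o(|G|^{-2}).$$
A constant guess has error $\operatorname{Var}(x)\sim1/|G|$, so failure rules out even weak recovery by these polynomials.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $D=D_n\ge1$.*

*(a) If $D^8d=o(d_0)$, degree $D$ fails on both $G_-$ and $G_+$, given $P,Q$ and all $\nu_i$.*

*(b) If $D^8d=o(\min\{\sqrt n,K/L\})$, degree $D$ fails on $G_+$, given $P,Q$, all $\nu_i$, and the labels of all minority nodes. This also holds for $L=0$, with $K/L$ read as $K$.*

*(c) If $K\ge\sqrt n$ and $D^8d=o(\min\{\sqrt n,K/\sqrt L\})$, degree $D$ fails on $G_+$, given all $\nu_i$ and the labels of all minority nodes.*

Call $d_*$ the *threshold* if two things hold. Exact recovery is possible in polynomial time a polylogarithmic factor above $d_*$. Degree $D$ fails on $G_+$ whenever $D^8d=o(d_*)$. Since $d_1=\max\{d_0,\min\{\sqrt n,K/L\}\}$, and likewise for $d_2$, the two theorems give the following.

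**Corollary 1.** *Under Assumptions 1 and 2, the threshold is as follows.*

| Parameters $P,Q$ | Range | Threshold |
|---|---|---|
| known | all $K,L$ | $d_1$ |
| unknown | $K^3L\le n^{1-\delta}$ | $d_1$ |
| unknown | $L\ge\sqrt K$ | $d_1=d_2=d_0$ |
| unknown | $K\ge\sqrt n$ | $d_2$ |

**Remark 1.** Apart from the cap at $\sqrt n$, the smallest value of $d_1$ is $K^{2/3}$, attained at $L=K^{1/3}$. The smallest value of $d_2$ is $K^{3/4}$, attained at $L=\sqrt K$. For $K=n^\kappa$ with $1/2\le\kappa<3/4$ and $L=K^{1/3}$, not knowing the parameters therefore costs a power of $n$. For unknown parameters, the table covers every $L$ when $K\le n^{1/4}$ or $K\ge\sqrt n$.

The next corollary isolates the contribution of balance.

**Corollary 2.** *Under Assumption 1, let $\eta$ be constant. Let $K=\lceil n^\kappa\rceil$ with $0<\kappa<3/10$, $L=\lceil K^{1/3}\rceil$, and $K^{2/3}\log^4n\le d\le K^{1-\delta}$ for a fixed $\delta>0$. Then:*

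*(i) given $|A|$, the law of the signs depends on $z$ only through the meta-groups;*

*(ii) polynomials in $|A|$ of degree at most $K^{\delta/9}$, even given $P$, estimate $x=1\{z_1=z_2\}$ with mean squared error at least $\operatorname{Var}(x)-o(K^{-2})$;*

*(iii) all communities can be recovered exactly from $A$ in polynomial time, without $P,Q$, with probability $1-o(1)$.*

Part (i) is immediate, and (iii) is Theorem 1(c). The law of $(P,z,|A|)$ does not depend on $L$, so (ii) is Theorem 2(b) with $L=0$. The same argument gives the lower bound $\min\{\sqrt n,K\}$ for connectivity alone in general.

## 5 Conclusion

With many communities and random block parameters, balance can make community detection easier by a power of $K$. The gain comes from singling out a set of communities that is small enough to cluster and large enough to describe the rest.

Three limitations remain. The lower bounds concern polynomials, so for general polynomial-time algorithms they are evidence only. For unknown parameters outside the ranges of Corollary 1, we know only that the threshold lies between $d_1$ and $d_2$. The last step also needs majority communities to relate to the minority in different ways, so it does not apply to a symmetric planted partition.

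## References

- Abbe, E., Bandeira, A. S., Bracher, A. and Singer, A. (2014). Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. arXiv:1404.4749.
- Babai, L., Erdős, P. and Selkow, S. (1980). Random graph isomorphism. *SIAM J. Comput.* 9.
- Brillinger, D. (1969). The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* 21.
- Carpentier, A., Giraud, C. and Verzelen, N. (2025). Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.
- Chen, Y., Tang, W. and Zhu, J. (2026). Balanced stochastic block model for community detection in signed networks. arXiv:2602.14942.
- Chin, B., Mossel, E., Sohn, Y. and Wein, A. S. (2025). Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.
- Decelle, A., Krzakala, F., Moore, C. and Zdeborová, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84.
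- Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
- Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.
- Harary, F. (1953). On the notion of balance of a signed graph. *Michigan Math. J.* 2.
- Holland, P., Laskey, K. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.
- Klopp, O., Tsybakov, A. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45.
- Li, T., Lei, L., Bhattacharyya, S., Van den Berge, K., Sarkar, P., Bickel, P. and Levina, E. (2022). Hierarchical community detection by recursive partitioning. *JASA* 117.
- Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* 52.
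- Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.* 46.
- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- Tang, W. and Zhu, J. (2025). Population-level balance in signed networks. *JASA*; arXiv:2309.00193.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vu, V. (2018). A simple SVD algorithm for finding hidden partitions. *Combin. Probab. Comput.* 27.
- Yun, S.-Y. and Proutiere, A. (2016). Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*.

## Appendix A. Proofs of Theorem 1 and Proposition 1

Constants $C$ depend only on $F$, and matrix norms are operator norms unless marked otherwise. Each step is analyzed with the earlier outputs replaced by the truth. The two agree with probability $1-o(1)$, so no independence between Steps 1, 2 and 3 is needed.

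### A.1 Preliminaries

Let $\mu=\mathbb E(w\eta)>0$. The following hold with probability $1-o(1)$.

- **(E1)** Every community has $(1+o(1))s$ nodes.
- **(E2)** The matrices $\theta$ and $(w_{\ell\ell'}\eta_{\ell\ell'}-\mu)$ have norm at most $C\sqrt K$. The row averages of the latter are uniformly $o(1)$.
- **(E3)** For $G=G_\pm$, uniformly in $\ell,\ell'\in[K]$, we have $|G|^{-1}\sum_{c\in G}\theta_{\ell c}\theta_{\ell'c}=\sigma^21\{\ell=\ell'\}+o(1)$.

The norm bounds are standard for symmetric matrices with independent bounded centered entries (Vershynin 2018, Section 4.4). The rest follows from the Chernoff and Hoeffding inequalities, since $s,L\ge\log^3n$. In (E3), the terms with $c\notin\{\ell,\ell'\}$ are independent.

Suppose the repetitions of a test are conditionally independent, and each errs with probability at most $q=o(1)$. Then the vote errs with probability at most $(4q)^{T/2}=n^{-\omega(1)}$. It therefore suffices to prove a uniform $o(1)$ error bound for one repetition.

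**Lemma 1** (Minsker 2018, Theorem 3.1). *Let $X_1,\dots,X_N$ be independent symmetric $m\times m$ matrices with $\|\mathbb EX_k^2\|\le v$. Put $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$ and $\lambda=\sqrt{6\log n/(Nv)}$. With probability at least $1-2mn^{-3}$, the robust mean $\hat\Sigma=(N\lambda)^{-1}\sum_k\psi(\lambda X_k)$ satisfies*
$$\Big\|\hat\Sigma-\frac1N\sum_k\mathbb EX_k\Big\|\le\sqrt{6v\log n/N}.$$

The algorithm uses the values of $v$ derived below. If $\Sigma\succeq0$ has rank at most $k$, and $\Pi$ projects on the top $k$ eigenvectors of $\hat\Sigma$, Weyl's inequality gives $\|(I-\Pi)\hat\Sigma\|\le\|\hat\Sigma-\Sigma\|$. Hence
$$\|(I-\Pi)\Sigma\|\le2\|\hat\Sigma-\Sigma\|. \tag{3}$$

### A.2 Step 1 and the dense case

Let $d\ge\log^2n$ and $\tilde A_{ij}=\nu_i\nu_jA_{ij}$. The matrix Bernstein inequality, (E1) and (E2) give, with probability $1-o(1)$,
$$\|\tilde A-p\mu\mathbf 1\mathbf 1^\top\|\le C\big(\sqrt{d\log n}+d/\sqrt K\big)=o(d).$$
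By the scalar Bernstein inequality, all row sums of $\tilde A$ are $(1+o(1))\mu d$. So $\Lambda=\operatorname{diag}(\tilde A\mathbf 1)-\tilde A$ annihilates $\mathbf 1$, and its other eigenvalues are at least $\mu d/2$. For feasible $X$,
$$\langle\tilde A,\mathbf 1\mathbf 1^\top-X\rangle=\langle\Lambda,X\rangle\ge0,$$
with equality only at $X=\mathbf 1\mathbf 1^\top$. Thus $(\nu_i\nu_j)$ is the unique optimum in Step 1. The eigenvalue gap makes inverse polynomial accuracy sufficient.

The smaller class can correspond to $G_+$ only if $K_+=(1+o(1))L$. In that case $d_0=d_1=d_2$, and the analysis of Steps 2 and 3a holds with the names exchanged. We therefore assume that $N_-$ is the minority.

Now let $d\ge\sqrt n\log^3n$. The sum $\sum_{k\ne i,j}Y_{ik}Y_{jk}$ has conditionally independent terms, bounded by 1, with second moments at most $4p^2$. By (E1) and (E3), its mean is $np^2(\sigma^21\{z_i=z_j\}+o(1))$. Since $np^2\ge\log^6n$, Bernstein's inequality makes its deviation $o(np^2)$ for all pairs. This proves each part of Theorem 1 when its threshold equals $\sqrt n$. We assume from now on that it does not.

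### A.3 Step 2 and part (a)

Here $d\ge\sqrt{KL}\log^3n\ge L\log^3n$. Therefore
$$\omega:=\frac{L(1+ps)\log n}{np^2s}=\frac{KL\log n}{d^2}+\frac{L\log n}{d}=o(1).$$
Condition on the parameters, all $\nu_i$ and the minority labels. The majority labels stay random, so the $R_k$ are i.i.d. Let $m=|N_-|\le2Ls$, and define
$$S_{ij}=\frac{p^2}{K_+}\sum_{c\in G_+}\theta_{z_ic}\theta_{z_jc},\qquad i,j\in N_-.$$
Then $S\succeq0$ has rank at most $L$, and $\|\mathbb ER_k-S\|\le p^2$. By (E1) and (E2), $\|S\|\le Cp^2s$. The vector $S(\mathbf e_i-\mathbf e_j)$ is zero if $z_i=z_j$. Otherwise, its coordinates in the communities of $i$ and $j$ show, by (E3), that its norm is at least $\sigma^2p^2\sqrt s$.

Given $z_k$, write $\mu_i=p\theta_{z_iz_k}$, $q_i=\mathbb EY_{ik}^2\le2p$ and $q=\sum_iq_i$. The matrix $\mathbb E[R_k^2\mid z_k]$ has off-diagonal entries $\mu_i\mu_j(q-q_i-q_j)$ and diagonal entries $q_i(q-q_i)$. So it is within $8mp^2$ in norm of the matrix $(q\mu_i\mu_j)$. Averaging over $z_k$ gives
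$$\|\mathbb ER_k^2\|\le2pm\|S\|+8mp^2\le Cmp^2(1+ps).$$
By Lemma 1, the robust mean is within $C\sqrt\omega\,p^2s+p^2=o(p^2s)$ of $S$.

The column $S\mathbf e_i$ equals $S$ applied to the uniform probability vector on the community of $i$. That vector has norm $(1+o(1))/\sqrt s$. So (3) gives
$$\|(I-\Pi)S\mathbf e_i\|=o(p^2\sqrt s)\quad\text{for all }i.$$

The remaining columns are independent of $\Pi$. We have $R_k\mathbf e_i=Y_{ik}\,y$, where $y$ is $(Y_{jk})_{j\in N_-}$ with coordinate $i$ set to zero. Given $z_k$, the two factors are independent and $\mathbb E\|\Pi y\|^2\le2Lp+mp^2$. Each group has at least $n/(C\log n)$ columns, so
$$\mathbb E\|\Pi(\bar R_t-\mathbb ER_k)\mathbf e_i\|^2\le\frac{C\log n}n\,p\,(Lp+mp^2)\le C\omega\,p^4s .$$
Hence $\|\Pi\bar R_t\mathbf e_i-S\mathbf e_i\|=o(p^2\sqrt s)$ with probability $1-o(1)$. One repetition of the test errs with probability $o(1)$, which proves (a).

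### A.4 Step 3a and part (b)

Condition on all labels and parameters. By (E3), $\langle u_c,u_{c'}\rangle=1\{c=c'\}+o(1)$ uniformly. Since $d\ge(K/\sqrt L)\log^3n$, equation (2) gives $\varepsilon\le C/(\sqrt L\log^2n)$. The test statistic has mean $\langle u_{z_k},u_{z_{k'}}\rangle$ and variance at most $L\varepsilon^2+3\varepsilon=o(1)$. Chebyshev's inequality proves (b).

### A.5 Step 3b and part (c)

Condition as in A.4. Now $d\ge(K/L)\log^3n$ and $V=o(\log^2n)$, so $\varepsilon\le1/\log n$. Note that $C^r=n^{o(1)}$ for every constant $C$. Each $W_j$ has at most $K$ rows, and they are orthonormal.

*The projections nearly preserve the centers.* At stage $j$, condition on $W_{j-1}$. For a node with label $c$, the vector $\zeta_k$ has dimension at most $KL$ and mean $\bar\zeta_c=(W_{j-1}\otimes I)u_c^{\otimes j}$. Also
$$\|\mathbb E\zeta_k\zeta_k^\top\|\le(\|u_c\|^2+\varepsilon)^j\le2^r,\qquad \mathbb E\|\zeta_k\|^2\le2^rKL.$$
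For any square matrix $X$, we have $(X+X^\top)^2/4\preceq(XX^\top+X^\top X)/2$. So Lemma 1 applies with $v=4^rKL$.

The matrix being estimated is $\sum_c\pi_c\bar\zeta_c\bar\zeta_c^\top$, where the empirical proportions satisfy $\pi_c\ge1/(2K)$. By (3), for all $c\in G_+$,
$$\|(I-O_j^\top O_j)\bar\zeta_c\|^2\le CK2^r\sqrt{KL\log n/n}\le n^{-\delta/2+o(1)}.$$
The losses $\lambda_j=\|u_c^{\otimes j}\|^2-\|W_ju_c^{\otimes j}\|^2$ satisfy
$$\lambda_j=\|u_c\|^2\lambda_{j-1}+\|(I-O_j^\top O_j)\bar\zeta_c\|^2 .$$
Thus $g_c=(I-W_r^\top W_r)u_c^{\otimes r}$ satisfies $\|g_c\|^2=\lambda_r\le n^{-\delta/2+o(1)}$.

*The test is correct.* Fix $W_r$. Let $\xi_t=y_k^t-y_{k'}^t$ and $\Xi=\xi_1\otimes\cdots\otimes\xi_r$.

If $z_k=z_{k'}$, then $\mathbb E\Xi\Xi^\top\preceq(2\varepsilon)^rI$. By Markov's inequality the test errs with probability at most $K(32\varepsilon)^r\le Kn^{-1+o(1)}$. This is $o(1)$, since $K\le n^{1/3}$.

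If $z_k=c\ne z_{k'}$, write
$$\langle W_r\Xi,W_ru_c^{\otimes r}\rangle=\prod_{t=1}^r\langle\xi_t,u_c\rangle-\langle\Xi,g_c\rangle .$$
Each factor has mean $1+o(1)$ and variance at most $3\varepsilon$. So all factors exceed $1/2$, except with probability $O(r\varepsilon)=o(1)$. Moreover $\mathbb E\langle\Xi,g_c\rangle^2\le3^r\|g_c\|^2$, so $|\langle\Xi,g_c\rangle|\le2^{-r-1}$ with probability $1-o(1)$. On these events $\|W_r\Xi\|\ge2^{-r-1}\|u_c\|^{-r}\ge4^{-r}$. This proves (c).

### A.6 Step 3c and part (d)

If $L\ge\sqrt K/\log^3n$, then $d_2\le d_1\log^3n$ and (b) applies. Assume $L<\sqrt K/\log^3n$. Since $n\ge d_1^2$ and $d_1^3\ge KL\cdot K/L=K^2$,
$$s^2p=nd/K^2\ge\log^{12}n,\qquad K\le n^{3/4}. \tag{4}$$

The $\beta_\ell$ are i.i.d. By the Berry–Esseen theorem, their distribution function is within $C/\sqrt K$ of the standard normal one. Choose $t$ with normal upper tail $2J/L$. Then $1\le t\le\sqrt{2\log n}$, and with probability $1-o(1)$ at least $J$ of the $\beta_\ell$ exceed $t$.

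Put $\gamma=\log^{-5}n$. The normal density on $[t-\gamma,\infty)$ is at most $CtJ/L$. So the expected number of pairs $\ell\ne\ell'$ with $\beta_\ell>t$ and $|\beta_\ell-\beta_{\ell'}|\le\gamma$ is at most
$$CJ\big(\gamma tJ+L/\sqrt K\big)=o(1).$$
Thus each of the top $J$ values is farther than $\gamma$ from every other value.

Let $B$ be the cluster with true label $\ell$. Apply Hoeffding's inequality to the majority labels and Bernstein's inequality to the edges. By (4), uniformly in $\ell$,
$$|\hat\beta_B-\beta_\ell|\le C\sqrt{K\log n/n}+C\sqrt{\log n/(s^2p)}=o(\gamma).$$
So the seeds are matched correctly.

The seed labels depend only on the $G_-\times G_+$ block of $\theta$, which is independent of the $G_-\times G_-$ block. By Hoeffding's inequality, any two non-seed rows of the latter, restricted to the seeds, have squared distance $(2\sigma^2+o(1))J$. By (4) and Bernstein's inequality, all these entries are estimated within $o(1)$. Hence every minority cluster gets its true label.

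Finally, $\langle y_k^1,u_c\rangle$ has mean $1\{z_k=c\}+o(1)$ and variance at most $2\varepsilon$. It is a sum of independent terms bounded by $\varepsilon\le C\log^{-12}n$. Bernstein's inequality and a union bound over $k,c$ complete the proof of Theorem 1. ∎

### A.7 Proof of Proposition 1

By A.2 we can form the indicators in (1). Their mean matrix $\Theta$ has $K$ blocks and entries at most $p$. For such a matrix, least squares over $K$-block matrices with entries at most $p$ satisfies $\mathbb E\|\hat\Theta-\Theta\|_F^2\le Cp(K^2+n\log K)$ (Klopp et al. 2017, Section 2).

By (E1) and (E3), rows of $\Theta$ from different communities have squared distance at least $\sigma^2p^2n$. Call a node *good* if its row has squared error below $\sigma^2p^2n/9$. The expected number of other nodes is $O((K^2+n\log K)/d)=o(n)$.

Good nodes in one estimated block share a community, and all but $o(K)$ communities contain a good node. There are at most $K$ estimated blocks, so only $o(K)$ communities have good nodes in more than one of them. The claim follows from (E1). ∎

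## Appendix B. Proof of Theorem 2

### B.1 Reduction to cumulants

The joint cumulant is the following sum over partitions $\pi$ of $\{0,\dots,m\}$:
$$\operatorname{Cum}(X_0,\dots,X_m)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{i\in B}X_i. \tag{5}$$
Its coefficients have absolute sum at most $(m+1)^m$. It vanishes if the variables split into two nonempty independent families.

Let $\alpha$ range over sets of distinct node pairs $ij$, each marked with a sign $\tau$. Define
$$\kappa_\alpha=\operatorname{Cum}\big(x,\ (\theta^\tau_{z_iz_j})_{(ij,\tau)\in\alpha}\ \big|\ \mathcal I\big).$$
The next lemma adapts the bound of Schramm and Wein (2022) to ternary edges. We prove it by duality, in the manner of Sohn and Wein (2025).

**Lemma 2.** *For each $\mathcal I$ in Theorem 2, every $f$ of degree at most $D$ satisfies*
$$\mathbb E[(f-x)^2\mid\mathcal I]\ge|G|^{-1}-\sum_{|\alpha|\le D}(Cp)^{|\alpha|}\kappa_\alpha^2 .$$

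*Proof.* Condition on $\mathcal I$. The products
$$\phi_\alpha=\prod_{(ij,\tau)\in\alpha}\big(1\{\tilde A_{ij}=\tau\}-p\,\mathbb E_Fa^\tau\big),\qquad|\alpha|\le D,$$
span the allowed polynomials. Let $\pi_{ij}^\tau$ be the probability that $\tilde A_{ij}=\tau$, given all labels and parameters. Set
$$h_{ij,\tau}=\frac{1\{\tilde A_{ij}=\tau\}}{\pi_{ij}^\tau}-\frac{1\{\tilde A_{ij}=0\}}{\pi_{ij}^0},\qquad \tau=\pm1.$$
Given all labels and parameters, $h_{ij,\tau}$ has mean zero, and its product with $1\{\tilde A_{ij}=\tau'\}$ has mean $1\{\tau=\tau'\}$ for $\tau'=\pm1$. The Gram matrix of $h_{ij,+1},h_{ij,-1}$ has norm at most $C/p$, because $\pi^{\pm1}_{ij}\ge c_0^2p/2$ and $\pi^0_{ij}\ge1/2$.

Write $h_\alpha$ and $\theta_\alpha$ for the products over $\alpha$, and let $U=\sum_{|\alpha|\le D}p^{|\alpha|}\kappa_\alpha h_\alpha$. The moment–cumulant identity gives
$$\mathbb E[U\phi_\alpha]=p^{|\alpha|}\sum_{\alpha'\subseteq\alpha}\kappa_{\alpha'}\,\mathbb E\theta_{\alpha\setminus\alpha'}=p^{|\alpha|}\mathbb E[x\theta_\alpha]=\mathbb E[x\phi_\alpha].$$
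So $\mathbb E[fx]=\mathbb E[fU]$, and hence $\mathbb E(f-x)^2\ge\mathbb Ex^2-\mathbb EU^2$. Terms of $U$ on different sets of pairs are orthogonal. On a fixed set, the conditional Gram matrix is a tensor product, of norm at most $(C/p)^{|\alpha|}$. This bounds $\mathbb EU^2$ as claimed. ∎

Put $\rho=L/K$. We may assume that there are at most $2\rho n$ minority nodes. In parts (b) and (c), we may also assume that each minority community has at most $2s$ nodes. These events are determined by $\mathcal I$ and fail with probability $n^{-\omega(1)}$.

The empty set contributes $|G|^{-2}$ in Lemma 2. It remains to show that the other terms have total expectation $o(|G|^{-2})$. Below, $e=|\alpha|$ satisfies $1\le e\le D$.

### B.2 Part (a)

Merge nodes 1 and 2 into a root, and call the resulting multigraph $\bar\alpha$. It contains the root even if $\alpha$ touches neither node. The labels are independent given $\mathcal I$, so $\kappa_\alpha=0$ unless $\bar\alpha$ is connected. Let it have $u_\pm$ non-root vertices of each meta-group. Then $u=u_++u_-\le e$.

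*Splitting vertices.* Fix a partition in (5). Give each block its own copies of the nodes it touches, and merge the copies of 1 and 2 in the block containing $x$. This produces a multigraph $H$ with $e$ edges and at most $2e+1$ vertices. The product of moments equals $t(H)/|G|$. Here $t(H)$ is the average, over independent uniform labels from the prescribed meta-groups, of the product of the $\theta^\tau$ along the edges of $H$.

The graph $\bar\alpha$ is recovered from $H$ by $j_+$ identifications of two majority vertices and $j_-$ identifications of two minority vertices. Put $j=j_++j_-$.

*Averaging the parameters.* Expand $t(H)^2$ over labelings of two copies of $H$. A labeling has zero expectation over the parameters unless every unordered label pair on an edge occurs at least twice. Any other labeling contributes at most 1.

Group the vertices of the two copies into classes with equal labels. Let there be $q_\pm$ classes of each type, and let $\Delta_\pm\ge0$ be the number of vertices of that type minus $q_\pm$. A given grouping has probability at most $K_+^{-\Delta_+}L^{-\Delta_-}$. For a contributing grouping, the quotient graph on the classes has at most $e$ distinct edges. We claim that
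$$\Delta_++\Delta_-\ge2u-e,\qquad \Delta_+\ge2u_+-e. \tag{6}$$

For the first inequality, $H$ has $u+1+j$ vertices and at most $1+j$ components. So the quotient has at most $2(1+j)$ components, and $q_++q_-\le e+2(1+j)$.

For the second, let $\iota=1$ if the root is a majority vertex and $\iota=0$ otherwise. Then $H$ has $u_++\iota+j_+$ majority vertices. Call a component *pure* if it has no minority vertex. A majority identification reduces the number of pure components by at most one, and a minority identification does not change it. As $\bar\alpha$ has at most $\iota$ pure components, $H$ has at most $\iota+j_+$, and the quotient has at most $2(\iota+j_+)$.

Take a spanning forest of the quotient, rooted at minority classes where possible. Every non-root majority class has its own parent edge. So $q_+\le e+2(\iota+j_+)$, which completes the proof of (6).

*Combining the two types.* Let $M=\min\{\sqrt{KL/2},\sqrt n\}$, so that $1\le M\le K_+$. Let $\Delta'=\min\{\Delta_-,2u_-\}$. Then
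$$\rho^{u_-}L^{-\Delta_-}\le\rho^{\Delta'/2}L^{-\Delta'}=(KL)^{-\Delta'/2}\le M^{-\Delta'}.$$
For either value of $\Delta'$, (6) gives $\Delta_++\Delta'\ge2u-e$. Therefore
$$\rho^{u_-}K_+^{-\Delta_+}L^{-\Delta_-}\le M^{e-2u}.$$
There are at most $(4e+2)^{4e+2}$ groupings. Minkowski's inequality applied to (5) now gives
$$\rho^{u_-}\,\mathbb E\kappa_\alpha^2\le|G|^{-2}(Ce^6)^eM^{e-2u},$$
where the expectation is over the parameters.

At most $n^u(2\rho)^{u_-}(e+2)^{2e}$ sets $\alpha$ have given values of $(e,u_+,u_-)$. Since $u\le e$ and $M^2\le n$,
$$p^en^uM^{e-2u}=(d/M)^e(M^2/n)^{e-u}\le(d/M)^e. \tag{7}$$
Summing over $u_\pm\le e$, the nonempty terms total at most $|G|^{-2}\sum_{e\ge1}(CD^8d/M)^e=o(|G|^{-2})$.

### B.3 Part (b)

Now the minority labels are fixed. An edge inside the minority gives a constant variable, so $\kappa_\alpha=0$ if $\alpha$ contains one. Let $\alpha$ have $e_0$ edges inside the majority and $e_1$ cross edges. Let it touch $u$ majority nodes other than 1 and 2. The cumulant vanishes unless the $e_0$ edges connect these nodes to the root. So $u\le e_0$.

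Split the majority vertices as in B.2. The parameters on cross edges are independent of those inside the majority, and are bounded by 1. So a labeling contributes to the expected square only if every label pair on its $2e_0$ majority edges is repeated. The proof of the first inequality in (6), applied to these edges alone, gives $\Delta_+\ge2u-e_0$. With $M=\min\{K/2,\sqrt n\}$, we get
$$\mathbb E\kappa_\alpha^2\le K_+^{-2}(Ce^6)^eM^{e_0-2u}.$$
There are at most $n^u(2\rho n)^{e_1}(e+2)^{2e}$ such sets. By (7) with $e_0$ in place of $e$, the nonempty terms total at most
$$K_+^{-2}\sum_{e_0+e_1\ge1}(CD^8d/M)^{e_0}(CD^8\rho d)^{e_1}=o(K_+^{-2}).$$
When $L=0$, the same proof applies with $e_1=0$.

### B.4 Part (c)

The parameters are now hidden. As in Even et al. (2025), we use the law of total cumulance (Brillinger 1969). It writes $\kappa_\alpha$ as a sum, over partitions of its arguments, of the joint cumulant of the blocks' conditional cumulants given $z$.

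Given $z$, the variable $x$ is constant, so it must form its own block. A block $B$ of edges has conditional cumulant $c_BI_B$. Here $I_B$ indicates that all its edges have the same label pair. The constant satisfies $|c_B|\le|B|^{|B|}$, and $c_B=0$ if $|B|=1$. Thus
$$\kappa_\alpha=\sum_\pi\Big(\prod_{B\in\pi}c_B\Big)\operatorname{Cum}\big(x,(I_B)_{B\in\pi}\mid\mathcal I\big), \tag{8}$$
where $\pi$ ranges over partitions of $\alpha$ with no singleton.

In a nonzero term, no $I_B$ is constant. So each block consists either of majority edges, or of cross edges whose minority endpoints share a label. The blocks, together with $\{1,2\}$, must also form a connected hypergraph on the majority nodes involved. Define $e_0,e_1,u$ as in B.3. Now $u\le2e$.

The event that $x$ and all $I_B$ equal 1 is a union of at most $2^e$ systems of equalities between majority labels, one for each orientation of the majority edges. Suppose such a system divides the $u+2$ majority nodes into $q$ classes. Then $q\le u+1$, because it includes $z_1=z_2$. Each majority block meets at most two classes. Each cross block meets one, and so does $\{1,2\}$. There are at most $e_0/2$ majority blocks, so connectedness gives $q\le e_0/2+1$.

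The system has probability $K_+^{-(u+2-q)}$. Splitting it into subsystems cannot decrease the sum of their ranks, so the same bound holds for the product of their probabilities. Since $K_+^2\ge n/4$,
$$K_+^{-2(u+2-q)}\le K_+^{-2}(4/n)^{u+1-q}\le K_+^{-2}\,4^un^{e_0/2-u}.$$
There are at most $e^e$ partitions in (8), and $\prod_B|c_B|\le e^e$. With (5), this gives
$$\kappa_\alpha^2\le K_+^{-2}(Ce^6)^e\,n^{e_0/2-u}.$$

The minority endpoints use at most $e_1/2$ labels, and each label has at most $2s$ nodes. So the number of contributing sets with given $(e_0,e_1,u)$ is at most $(Ce^2)^en^uL^{e_1/2}s^{e_1}$. Since $p\sqrt n=d/\sqrt n$ and $ps=d/K$, the nonempty terms in Lemma 2 total at most
$$K_+^{-2}\sum_{e_0+e_1\ge1}\big(CD^8d/\sqrt n\big)^{e_0}\big(CD^8d\sqrt L/K\big)^{e_1}=o(K_+^{-2}).$$
This completes the proof of Theorem 2. ∎
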